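# Optimal identification of genetic networks for every class of bounded indegree regulation rules

Claude

*Autonomous unpublished manuscript*

## Abstract

Akutsu, Kuhara, Maruyama and Miyano showed that the number of bounded cost experiments needed to identify a boolean genetic network with $n$ genes and indegree $D$ lies between $\Omega(n^D)$ and $O(n^{2D})$. This paper determines the exponent for every class $\mathcal F$ of regulation rules of bounded indegree and every constant cost $C$ at which identification is possible. The number of experiments is $n^{e_C(\mathcal F)+o(1)}$, where $e_C(\mathcal F)$ is given by an entropy formula over the certificates of the rules. One deterministic greedy strategy is optimal for every class up to a polylogarithmic factor, even among randomized strategies. We evaluate the formula for several classes. In particular, if each input of a rule is either an activator or a repressor, then $\Theta(n^{D+1/(D+1)})$ experiments are necessary and sufficient, and cost $D+1$ is enough.

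*Keywords:* Genetic network; Boolean network; Experiment design; Exact learning; Entropy

## 1. Introduction

Regulatory relations between genes are studied by disrupting or overexpressing a few genes and measuring the response of the others. Such experiments are expensive, and a cell tolerates only a few simultaneous changes. Akutsu et al. [1] therefore asked how many experiments identify a boolean network when the *cost* of an experiment, the number of genes changed, is bounded by a constant. Their main result [1, Theorem 5] is that $O(n^{2D})$ experiments of cost $2D$ suffice for indegree $D$ and that $\Omega(n^D)$ are necessary. They lowered the upper bound to $O(n^{D+1})$ for AND/OR rules [1, Theorem 6], and obtained $\Theta(n^D)$ for acyclic networks [1, Theorem 7].

The contribution of this paper is a classification for networks in which cycles are allowed (Theorem 9). For an arbitrary class of rules, we give the least cost at which identification is possible, the optimal exponent at every constant cost from there on, and a polynomial time strategy attaining it. The gaps in Theorems 5 and 6 of [1] are closed as two instances.

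Several neighbouring problems have been studied. For synchronous networks, $O(\log n)$ random state transitions suffice [2]. A function of boundedly many variables can be learned with $O(\log n)$ membership queries [7,10], but such a query fixes all variables. Angluin et al. [4] learn acyclic circuits by fixing arbitrarily many wires and observing one output. Closer to our setting, [5] proves that exhaustive perturbation is optimal for acyclic binary networks and characterizes the identifiable cyclic ones. To our knowledge, none of this work narrows the gaps of [1] for bounded cost experiments on networks with cycles.

We use several known ideas. Greedy selection of gene perturbations was proposed by Ideker et al. [12]. Rating a query by the fraction of hypotheses it is certain to remove is standard in exact learning [6]. Passing to almost uniform subsets of a relation follows Alon et al. [3], and realizing entropies by type classes follows Chan and Yeung [8]. An entropy formula describes a worst case exponent in database theory as well [11]. What is new here is the analysis of how far $n$ learning problems can share small experiments.

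An informal example shows why fractional exponents appear. Suppose that each gene is the AND of two genes from its own list of $\lambda n$ suspects. An experiment that overexpresses two suspects and disrupts a third may remove only one candidate pair. Treating the genes separately then takes about $n(\lambda n)^2$ experiments. A random experiment on three genes is useful for a fraction $\lambda^3$ of all genes at once, so about $(\lambda n)^2/\lambda^3$ random experiments also do the work. The better of the two methods is slowest at $\lambda=n^{-1/3}$, where it takes $n^{7/3}$ experiments. For other rules the hardest candidate sets have correlated inputs, and entropy is needed to describe them.

Table 1 lists the results. A rule is *canalizing* if some value of a single input determines it. It is *unate* if it is monotone increasing or decreasing in each input. A tilde hides factors $(\log n)^{O(1)}$.

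**Table 1.** Number of experiments for indegree at most $D$, $D\ge2$. The last column holds at every constant cost $C$ that is at least the least cost.

| Rules | Least cost | Upper bound in [1] | This paper |
|---|---|---|---|
| Any class $\mathcal F$ | $\sigma(\mathcal F)$ | $O(n^{2D})$ | $n^{e_C(\mathcal F)+o(1)}$ |
| AND/OR | $D+1$ | $O(n^{D+1})$ | $\Theta(n^{D+1/(D+1)})$ |
| Unate | $D+1$ | $O(n^{2D})$ | $\Theta(n^{D+1/(D+1)})$ |
| Majority of $D$ inputs, $D$ odd | $D+1$ | $O(n^{2D})$ | $\tilde\Theta(n^{D/2+1})$ |
| Canalizing | $2D-1$ | $O(n^{2D})$ | $\tilde\Theta(n^{D+1/3})$ |
| All but the two $D$-input parities | $2D-1$ | $O(n^{2D})$ | $\tilde\Theta(n^{D+1/3})$ |
| All | $2D$ | $O(n^{2D})$ | $\tilde\Theta(n^{D+1/2})$ |

## 2. The boolean model and the cost of experiments

We use the model of [1]. Let $\mathcal F$ be a set of boolean functions, not all constant, each having at most $D$ arguments and depending on all of them. A *rule* is a function $f(A)=f(A_1,\dots,A_k)$ of distinct genes $A_1,\dots,A_k$, where $f\in\mathcal F$. Rules that are equal as functions are identified. A *network* gives each of $n$ genes $v$ a rule $f_v$ that does not have $v$ as an input.

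A partial assignment *forces* a function to $b$ if all its completions give the value $b$. An *experiment* is a partial assignment $\rho$ to the genes, and its *cost* is the number of genes assigned. The *invariant* genes are defined inductively. An assigned gene is invariant with its assigned value. Any other gene is invariant with value $b$ if the values of genes already found invariant force its rule to $b$. The observation shows these values on the invariant genes and arbitrary values elsewhere. In particular:

(∗) If $\rho$ does not assign $v$ and forces $f_v$ to $b$, then $v$ is observed in state $b$.

A *strategy* knows $\mathcal F$ and chooses experiments of cost at most $C$, using earlier observations. It must output all the rules, however the arbitrary values are chosen. A randomized strategy must do so with probability at least $2/3$. We count experiments in the worst case. Throughout, $\mathcal F$ and $C$ are fixed, $n$ is large, $[k]=\{1,\dots,k\}$, and $\log$ has base 2.

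A partial assignment *separates* two rules if it forces them to opposite values. Let $\sigma(\mathcal F)$ be the least number such that any two distinct rules are separated at that cost. Clearly $\sigma(\mathcal F)\le2D$, and only inputs of the two rules need be assigned.

Our lower bounds use *two-layer networks*. Fix a nonconstant $f\in\mathcal F$ with $k$ arguments and put
$$p=\lfloor n/(2k(k+1))\rfloor .$$
Form $kp$ disjoint modules of $k+1$ genes, in which each gene applies $f$ to the other $k$. Call one gene of each module a *source*. The genes outside the modules, at least $n/2$ of them, are *targets*, and all their inputs are sources.

For an experiment $\rho$, let $\hat\rho$ be the assignment formed by the invariant sources. A module in which no gene is assigned contains no invariant gene. Hence $\hat\rho$ assigns at most $C$ sources. An unassigned target is invariant exactly when $\hat\rho$ forces its rule. We always display non-invariant module genes as 0. Neither $\hat\rho$ nor the displayed states of the modules depend on the rules of the targets.

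**Proposition 1.** *Identification is possible if and only if $C\ge\sigma(\mathcal F)$. In that case, if all experiments must be chosen in advance, $\Theta(n^{\sigma(\mathcal F)})$ are necessary and sufficient.*

**Proof.** Write $\sigma=\sigma(\mathcal F)$. By (∗), the $O(n^\sigma)$ experiments of cost at most $\sigma$ refute every wrong rule.

Conversely, take two rules whose separation needs cost $\sigma$, and place their inputs on sources. Consider two networks that differ only in which of these rules one target has. They admit a common observation under $\rho$ unless $\hat\rho$ separates the rules. This never happens if $C<\sigma$. Otherwise, place the inputs at random. A given $\hat\rho$ assigns at least $\sigma$ of them with probability $O(n^{-\sigma})$, so $\Omega(n^\sigma)$ experiments are needed. □

From now on we assume $C\ge\sigma(\mathcal F)$.

## 3. Upper and lower bounds for an arbitrary class of rules

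### 3.1. The exponent

Let $f\in\mathcal F$ be nonconstant with $k$ arguments. A *$b$-certificate* is a partial assignment to $[k]$ that forces $f$ to $b$. A *test* is a triple $(\alpha,\beta,U)$ in which $\alpha$ is a 1-certificate with domain $S$, $\beta$ is a 0-certificate with domain $T$, and $U\subseteq S\cap T$ is a set on which they agree. Put
$$j=|S|+|T|-|U|,\qquad W=\{i\in S\cap T:\alpha_i\ne\beta_i\}.$$
Note that $W\neq\emptyset$. A test describes an experiment that applies $\alpha$ to the inputs of one candidate rule and $\beta$ to those of another, where the candidates share their inputs in the positions $U$.

A *profile* is a pair $(X,t)$. Here $X=(X_1,\dots,X_k)$ is a nonconstant random vector with finite support, and $t\ge\max_i \mathrm H(X_i)$, where $\mathrm H$ is Shannon entropy. For $S\subseteq[k]$ put
$$h(S)=\mathrm H(X_S)/t,\qquad \delta(S)=|S|-h(S).$$
The function $\delta$ is nonnegative, nondecreasing and supermodular.

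A test is *available* for the profile if $j\le C$ and no $X_i$ with $i\in W$ is a function of $X_U$. Its *price* is $M+\min\{1,\Delta\}$, where
$$M=\max\{h(S),h(T)\},\qquad \Delta=\delta(S)+\delta(T)-\delta(U).$$
The *value* of a profile is the least price of an available test. We define
$$e_C(f)=\sup_{(X,t)}\ \min_{\text{available tests}}\bigl(M+\min\{1,\Delta\}\bigr),\qquad e_C(\mathcal F)=\max_f e_C(f), \tag{1}$$
where the maximum is over the nonconstant $f\in\mathcal F$. In the example of Section 1, $M+1$ is the exponent for treating genes separately and $M+\Delta$ is the exponent for random experiments.

**Proposition 2.** *Every profile has an available test whose certificates are minimal under inclusion. Every price lies between $1$ and $k+1$.*

**Proof.** Let $K\ne[k]$ be the set of constant coordinates of $X$. Take tuples of genes $A,B$ that coincide in the positions $K$ and have no other gene in common. Then $f(A)\ne f(B)$. After exchanging $A$ and $B$ if necessary, some assignment of cost at most $C$ forces $f(A)$ to 1 and $f(B)$ to 0. Read minimal certificates $\alpha,\beta$ from it and put $U=S\cap T\cap K$. The certificates use $j$ distinct genes, so $j\le C$. Since $X_U$ is constant and $W\cap K=\emptyset$, the test is available.

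The bounds on the price follow from $0\le M\le k$ and $M+\Delta\ge h(S)+\delta(S)=|S|\ge1$. □

We next relate profiles to finite sets. A *relation* is a nonempty set $R\subseteq[p]^k$, and $R_S$ denotes its projection on $S$. An *$S$-fibre* is a nonempty set of the form $\{A\in R:A_S=y\}$. We call $R$ *$L$-regular* if, for every $S$, the sizes of the $S$-fibres are within a factor $L$ of each other.

**Proposition 3.** *There is $L=(\log n)^{O(1)}$ such that every relation $R_0$ contains an $L$-regular relation $R$ with $|R|\ge|R_0|/L$ and the following property. If $X$ is uniform on $R$, then for all $U$ and $i$, either $X_i$ is a function of $X_U$, or all conditional probabilities $\Pr[X_i=x\mid X_U=u]$ are at most $1/(2k)$.*

**Proof.** We first describe a cleaning step. Classify the tuples of $R_0$ by the sizes of their $2^k$ fibres, rounded down to powers of two. There are at most $\ell=(1+k\log n)^{2^k}$ classes. Keep a largest class, with rounded sizes $d_S$. It meets at most $|R_0|/d_S$ of the $S$-fibres.

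While the current set has an $S$-fibre with fewer than $d_S/(2^{k+1}\ell)$ members for some $S$, delete that fibre. At most $|R_0|/(2\ell)$ tuples are deleted in total. With $L_0=2^{k+2}\ell$, the result is $L_0$-regular and retains a fraction at least $1/L_0$ of $R_0$.

Suppose that $(U,i)$ now violates the required property. Some $(U\cup\{i\})$-fibre fills more than $1/(2k)$ of its $U$-fibre. By regularity, every $(U\cup\{i\})$-fibre fills at least $1/(2kL_0^2)$ of its $U$-fibre. Keep one in each $U$-fibre and clean again. Now $X_i$ is a function of $X_U$, and it remains so in every subset. Thus at most $k2^k$ repetitions occur, each losing a polylogarithmic factor. □

Fix one such $L$ for all $k\le D$, and call $R$ *regular* if it is $L$-regular and $|R|\ge4$. If $X$ is uniform on a regular relation $R$, then $(X,\log n)$ is a profile. Denote its value by $\operatorname{val}(R)$. The number $n^{-h(S)}$ is a weighted geometric mean of the positive probabilities of $X_S$, so
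$$L^{-1}n^{-h(S)}\le\Pr[X_S=y]\le L\,n^{-h(S)}\qquad(y\in R_S). \tag{2}$$

Given a test, call $(y,z)\in R_S\times R_T$ a *matching pair* if $y_U=z_U$. Draw $X_U$, and then draw two conditionally independent copies $Y,Z$ of $X$ given this value. The possible values of $(Y_S,Z_T)$ are exactly the matching pairs. By (2), their probabilities satisfy
$$L^{-3}n^{\Delta-j}\le\frac{\Pr[X_S=y]\,\Pr[X_T=z]}{\Pr[X_U=y_U]}\le L^3n^{\Delta-j}. \tag{3}$$

Let $\omega_n$ be the maximum of $\operatorname{val}(R)$ over all nonconstant $f\in\mathcal F$ and all regular relations for $f$. Then $1\le\omega_n\le e_C(\mathcal F)$.

**Proposition 4.** *We have $\omega_n\to e_C(\mathcal F)$. If $e_C(\mathcal F)$ is attained by a profile with rational probabilities, then $n^{\omega_n}=\tilde\Theta(n^{e_C(\mathcal F)})$.*

**Proof.** Availability depends only on the support of $X$, and prices are continuous in the probabilities and in $t$. It therefore suffices to consider a profile $(X,t)$ with rational probabilities.

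Let $N$ be the largest multiple of their common denominator with $Nt\le\log p$. Let $R$ consist of the $N\times k$ arrays whose rows have exactly the empirical distribution of $X$. View each array as a $k$-tuple of columns. Row permutations act transitively on $R$, so $R$ is 1-regular. The projection $R_S$ is the type class of $X_S$, and hence [9, Theorem 11.1.3]
$$(N+1)^{-O(1)}\,2^{N\mathrm H(X_S)}\le|R_S|\le2^{N\mathrm H(X_S)}.$$
Each column takes at most $p$ values, so $R$ may be regarded as a regular relation. Its function $h$ differs from that of $(X,t)$ by $O(\log\log n/\log n)$.

Every functional dependence in $X$ also holds in $R$. Thus a test available for $R$ is available for $(X,t)$. It follows that $\operatorname{val}(R)$ is at least the value of $(X,t)$ minus $O(\log\log n/\log n)$. □

### 3.2. Lower bound

For a set $\mathcal H$ of rules and a partial assignment $\pi$, consider the fraction of $\mathcal H$ forced to 0 and the fraction forced to 1. The *gain* $\gamma(\mathcal H,\pi)$ is the smaller of the two, and is 0 if $\mathcal H$ is empty.

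**Proposition 5.** *Suppose that each of $m$ targets $v$ of a two-layer network is given a set $\mathcal H_v$ of at least four rules on the sources. Suppose that $\sum_v\gamma(\mathcal H_v,\pi)\le\Gamma$ for every assignment $\pi$ to at most $C$ sources. Then every randomized strategy needs more than $m/(40\Gamma)$ experiments.*

**Proof.** Choose the rules $f_v\in\mathcal H_v$ independently and uniformly, and fix the rules of any other targets. Under an experiment $\rho$, the *default* of an unassigned target $v$ is the value to which $\hat\rho$ forces the larger part of $\mathcal H_v$, with ties broken towards 0. Display the default unless $\hat\rho$ forces $f_v$ to the opposite value. In that case display the forced value, call $v$ *exposed*, and reveal $f_v$ for free. These observations are legal. By averaging, it suffices to consider a deterministic strategy making $q\le m/(40\Gamma)$ experiments.

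Let $E_v\subseteq\mathcal H_v$ consist of the rules that the experiments made so far would have exposed. Then $\sum_v|E_v|/|\mathcal H_v|\le q\Gamma$. Given the history, the rule of an unexposed target is uniform on $\mathcal H_v\setminus E_v$.

Call $v$ *heavy* if $|E_v|>|\mathcal H_v|/2$. At most $2q\Gamma$ targets become heavy. A target that is neither heavy nor exposed is exposed by the next experiment $\rho$ with probability at most $2\gamma(\mathcal H_v,\hat\rho)$. Hence the expected number of targets that end up heavy or exposed is at most $4q\Gamma\le m/10$.

With probability at least $9/10$, some target is therefore neither. Its rule is then guessed correctly with probability at most $1/2$. The success probability is at most $3/5<2/3$. □

We use the Chernoff bound in this form: a sum of independent indicators with mean $\mu$ reaches $x\ge6\mu$ with probability at most $2^{-x}$.

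**Proposition 6.** *Every randomized strategy needs $\tilde\Omega(n^{\omega_n})$ experiments.*

**Proof.** Take $f$ and a regular relation $R$ with $\operatorname{val}(R)=\omega_n$. Divide the sources into groups $P_1,\dots,P_k$ of size $p$. For each target $v$, choose independent uniform bijections $[p]\to P_i$ for $i\in[k]$. Let $R^v$ be the image of $R$, and put $\mathcal H_v=\{f(A):A\in R^v\}$. Distinct tuples give distinct rules because their sets of inputs differ.

Let $\pi$ assign at most $C$ sources. Say that $\pi$ *realizes* the test $(\alpha,\beta,U)$ at $v$ if there are $A,B\in R^v$ with
$$\pi(A_i)=\alpha_i\ \ (i\in S),\qquad \pi(B_i)=\beta_i\ \ (i\in T),\qquad U=\{i\in S\cap T:A_i=B_i\}.$$
A realized test is available. Indeed, it involves $j$ distinct assigned sources, so $j\le C$. Moreover $A_U=B_U$, while $A_i\ne B_i$ for each $i\in W$.

Fix $\pi$ and a test. By (3), there are at most $L^3n^{j-\Delta}$ matching pairs. A pair that agrees exactly on $U$ is mapped to $j$ distinct sources, all of which lie in the domain of $\pi$ with probability at most $(C/p)^j$. Thus the test is realized at $v$ with probability $\tilde O(n^{-\Delta})$, independently for different $v$. There are $O(n^C)$ assignments and $O(1)$ tests. By the Chernoff bound, we can fix the bijections so that every $\pi$ realizes each test at only
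$$\tilde O\bigl(n^{1-\min\{1,\Delta\}}\bigr) \tag{4}$$
targets.

Suppose that $\gamma(\mathcal H_v,\pi)>0$. Among the 1-certificates that $\pi$ induces on tuples of $R^v$, choose $\alpha$ with $h(S)$ least. Choose a 0-certificate $\beta$ in the same way. For each of the $2^k$ possible domains, at most $C^k$ projected tuples consist of assigned sources. By (2), the fraction of $\mathcal H_v$ forced to 1 is at most $(2C)^kLn^{-h(S)}$, and the fraction forced to 0 is at most $(2C)^kLn^{-h(T)}$. Hence $\gamma(\mathcal H_v,\pi)=\tilde O(n^{-M})$ for some test realized at $v$.

Multiplying by (4) and summing over the available tests gives
$$\sum_v\gamma(\mathcal H_v,\pi)=\tilde O(n^{1-\omega_n}).$$
Proposition 5 completes the proof. □

### 3.3. Upper bound

The *greedy strategy* keeps a set $\mathcal H_v$ of candidates for each gene $v$. Initially it contains all rules that do not have $v$ as an input. Put $\gamma_v(\rho)=\gamma(\mathcal H_v,\rho)$ if $\rho$ does not assign $v$, and $\gamma_v(\rho)=0$ otherwise. While some gene has at least two candidates, do the following.

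1. Perform an experiment $\rho$ of cost at most $C$ that maximizes $\sum_v\gamma_v(\rho)$.
2. Delete every candidate that contradicts the observation by (∗).

Each step takes polynomial time, and a true rule is never deleted.

For the analysis, define a *random experiment* as follows. Choose a length uniformly from $[C]$, and choose a uniform sequence of that many (gene, value) pairs. Use the resulting assignment if it is consistent, and the empty assignment otherwise.

**Proposition 7.** *If $|\mathcal H_v|\ge2$, at least one of the following holds, with hidden factors depending only on $\mathcal F$, $C$ and $n$.*

(i) *Some experiment of cost at most $C$ has $\gamma_v(\rho)=\tilde\Omega(n^{1-\omega_n})$.*

(ii) *A random experiment has $\mathbb E\,\gamma_v(\rho)=\tilde\Omega(n^{-\omega_n})$.*

**Proof.** If $|\mathcal H_v|$ is at most a sufficiently large constant times $L$, separate any two candidates. The gain is at least $1/|\mathcal H_v|$, and (i) holds since $\omega_n\ge1$.

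Otherwise, write each candidate in one way as $f(A)$. Some nonconstant $f$ accounts for a constant fraction of the candidates. Random disjoint sets $P_1,\dots,P_k$ of $p$ genes satisfy $A\in P_1\times\dots\times P_k$ with probability at least $(p/n)^k$. Some choice of these sets therefore retains a constant fraction of the tuples. Identify each $P_i$ with $[p]$ and apply Proposition 3. We obtain a regular relation $R$ representing a fraction $\tilde\Omega(1)$ of $\mathcal H_v$. Take an available test of price at most $\omega_n$.

Call a matching pair $(y,z)$ *good* if $y_i\ne z_i$ for all $i\in W$. By availability and Proposition 3, $\Pr[Y_i=Z_i]\le1/(2k)$ for each $i\in W$. Thus $(Y_S,Z_T)$ is good with probability at least $1/2$. By (3), there are $\tilde\Omega(n^{j-\Delta})$ good pairs.

For a good pair, assign $\alpha_i$ to the gene $y_i$ for $i\in S$, and $\beta_i$ to the gene $z_i$ for $i\in T$. This is consistent because the $P_i$ are disjoint and the pair is good. It costs at most $j\le C$ and does not assign $v$. It forces $f(A)$ to 1 whenever $A_S=y$, and to 0 whenever $A_T=z$. By (2), its gain is $\tilde\Omega(n^{-M})$.

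If $\Delta\ge1$, then $M+1\le\omega_n$ and (i) holds. If $\Delta<1$, then $M+\Delta\le\omega_n$. List the assignments to $y$, followed by those to $z_{T\setminus U}$. Distinct good pairs give distinct sequences of length $j$, and each sequence is drawn with probability $1/(C(2n)^j)$. The expected gain is therefore $\tilde\Omega(n^{-M-\Delta})$, and (ii) holds. □

**Proposition 8.** *The greedy strategy stops after $\tilde O(n^{\omega_n})$ experiments. This holds for arbitrary observations, even if the network has rules outside $\mathcal F$.*

**Proof.** Let $\Phi=\sum_v\ln\max\{1,|\mathcal H_v|\}$. Suppose that $u\ge1$ genes have at least two candidates, so that $\ln 2\le\Phi=O(u\log n)$.

Some experiment has total gain $\tilde\Omega(un^{-\omega_n})$. If one of the $u$ genes satisfies (i), this follows from $u\le n$. If all of them satisfy (ii), it follows by linearity of expectation.

Whatever is observed, at least a fraction $\gamma_v(\rho)$ of $\mathcal H_v$ is deleted, and $\mathcal H_v$ stays nonempty if this gain is positive. Hence $\Phi$ falls by at least the total gain, which is $\tilde\Omega(n^{-\omega_n})\,\Phi$. Since initially $\Phi=O(n\log n)$, the bound follows. □

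Propositions 1, 4, 6 and 8 together give the main result.

**Theorem 9.** *Let $\mathcal F$ be any class of rules of bounded indegree, not all constant, and let $C$ be a constant. If $C<\sigma(\mathcal F)$, identification is impossible. If $C\ge\sigma(\mathcal F)$, the following hold.*

(a) *The greedy strategy identifies every network in polynomial time with $\tilde O(n^{e_C(\mathcal F)})$ experiments of cost at most $C$.*

(b) *Every randomized strategy needs $n^{e_C(\mathcal F)-o(1)}$ experiments. It needs $\tilde\Omega(n^{e_C(\mathcal F)})$ if a profile with rational probabilities attains $e_C(\mathcal F)$.*

(c) *Whether or not such a profile exists, the worst case number of greedy experiments is within a factor $(\log n)^{O(1)}$ of the randomized optimum.*

## 4. Explicit bounds for special cases

We now evaluate (1). Negating $f$ or any of its arguments does not change $e_C(f)$. All profiles used below for lower bounds have rational probabilities.

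In the *product profile*, the $X_i$ are independent uniform $k$-bit strings and $t=k+1$. It has $\delta(S)=|S|/(k+1)$ and $\Delta=j/(k+1)$. A subset of $\{0,1\}^k$ is *independent* if no two of its points differ in exactly one coordinate. The two *parities* are $x_1\oplus\dots\oplus x_k$ and its negation. They are the only functions for which both $f^{-1}(0)$ and $f^{-1}(1)$ are independent.

**Theorem 10.** *Let $f$ have $k\ge1$ arguments and let $C\ge\sigma(\{f\})$.*

(a) *If neither $f^{-1}(0)$ nor $f^{-1}(1)$ is independent, then $e_C(f)\le k$.*

(b) *If exactly one of them is independent, then $k+\frac1{k+1}\le e_C(f)\le k+\frac13$.*

(c) *If $f^{-1}(1)$ is an affine subspace of $\mathrm{GF}(2)^k$ of codimension $r$, then $e_C(f)=k+\frac1{r+1}$.*

**Proof.** We begin with the upper bounds. If $\delta([k])\ge1$, every price is at most $k$. We may therefore assume $\delta([k])<1$. Then no $X_i$ is a function of the other coordinates, so every test with $j\le C$ is available. Separating two copies of $f$ on disjoint inputs shows that the sizes of a smallest 1-certificate and a smallest 0-certificate add up to at most $C$. In case (a) both sizes are at most $k-1$, and the test they form with $U=\emptyset$ has price at most $k$.

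In the other cases we may assume that $f^{-1}(1)$ is independent. In (c) this holds because every argument occurs in some defining equation. All 1-certificates then have domain $[k]$, and $C\ge k+1$.

Call the domain of a minimal 0-certificate a *check*. We claim that if there are checks $T_1,\dots,T_r$, none contained in the union of the earlier ones, then $e_C(f)\le k+1/(r+1)$. Choose $i_l\in T_l$ outside the earlier checks, and put
$$\eta=\min_l\bigl(\delta(T_l)-\delta(T_l\setminus\{i_l\})\bigr).$$
By supermodularity and monotonicity, adding $T_l$ to the union of the earlier checks raises $\delta$ by at least $\eta$. Hence $\delta([k])\ge r\eta$.

Let $l$ attain the minimum, let $\beta$ be a minimal 0-certificate on $T_l$, and put $U=T_l\setminus\{i_l\}$. By minimality, some $\alpha\in f^{-1}(1)$ agrees with $\beta$ on $U$. The test $(\alpha,\beta,U)$ has $j=k+1$ and price
$$k-\delta([k])+\min\{1,\delta([k])+\eta\}\le k+\min\{1-r\eta,\eta\}\le k+\frac1{r+1}.$$
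This proves the claim.

In case (b) there is a check $T_1\ne[k]$. Take $i\notin T_1$ and a point of $f^{-1}(0)$ at which changing coordinate $i$ changes $f$. Any minimal certificate contained in this point uses $i$. So the claim applies with $r=2$.

In case (c), put the equations in reduced echelon form. Changing the $l$th pivot coordinate of a solution violates the $l$th equation. Restrict the changed point to the variables of that equation, and then to a minimal 0-certificate. This gives a check containing the $l$th pivot and no other pivot. So the claim applies with $r$ checks.

We turn to the lower bounds. Every test has $S=[k]$, and $j\ge k+1$ because $W\ne\emptyset$. In the product profile its price is $k^2/(k+1)+1=k+1/(k+1)$. This proves (b).

For (c), let $\xi$ be uniform on $f^{-1}(1)$. Let $X_i$ consist of $\xi_i$ and $r$ fresh random bits, and let $t=r+1$. Then $\delta(S)=d(S)/(r+1)$, where $d(S)$ is the dimension of the space of linear combinations of the equations that involve only variables in $S$. In any test, $\beta$ extends to no solution, so it violates such a combination supported in $T$. That combination is not supported in $U$, since the solution $\alpha$ agrees with $\beta$ there. Hence $d(T)\ge d(U)+1$. Since $d([k])=r$, we get $\Delta\ge1$, and the price is $k-r/(r+1)+1$. □

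**Theorem 11.** *Let $f$ be 1 exactly when at least $s$ of its $k$ arguments are 1, where $1\le s\le k$. Let $a$ and $b$ be the larger and the smaller of $s$ and $k+1-s$. For $C\ge\sigma(\{f\})$,*
$$e_C(f)=a+\frac b{k+1}.$$

**Proof.** By negation we may assume $s=a$. The minimal certificates consist of $a$ ones or of $b$ zeros. A position in $U$ cannot supply both a one to $\alpha$ and a zero to $\beta$, so every test has $j\ge a+b=k+1$. In the product profile its price is at least $ak/(k+1)+1=a+b/(k+1)$.

Now take any profile. If $\delta(S)\ge1$ for every $a$-set $S$, the test of Proposition 2 has $M\le a-1$ and price at most $a$. Otherwise choose an $a$-set $S$ with $x=\delta(S)<1$. No coordinate in $S$ is constant.

Han's inequality [9, Section 17.6] says that the average of $h(T)/b$ over the $b$-subsets $T$ of $S$ is at least $h(S)/a$. Thus some such $T$ has $\delta(T)\le bx/a$. The test with ones on $S$, zeros on $T$ and $U=\emptyset$ is available. Its price is at most $a+\min\{1-x,\,bx/a\}\le a+b/(a+b)$. □

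**Proposition 12.** *The least costs in Table 1 are correct.*

**Proof.** Two parities on disjoint inputs need cost $2D$. A $D$-input function other than a parity has a certificate of size less than $D$, and two rules with a common input have at most $2D-1$ inputs together. So cost $2D-1$ suffices once the $D$-input parities are excluded. It is needed for two copies of the canalizing function $x_1\wedge(x_2\oplus\dots\oplus x_D)$ that share only $x_1$.

Two disjoint copies of AND or of majority need cost $D+1$. It remains to show that this cost suffices for unate rules. Let $c_b(g)$ be the least size of a $b$-certificate. A nonconstant unate function of $k$ variables has $c_0+c_1\le k+1$. Indeed, we may take it to be increasing. A point with $c_1-1$ ones then has value 0, and its zeros form a certificate.

Given two distinct unate rules, take a point where they differ, and assign their $w$ common inputs accordingly. The restrictions $g,g'$ have disjoint sets of at most $D-w$ inputs. If one is constant, $D-w$ further assignments separate them. Otherwise the smaller of $c_1(g)+c_0(g')$ and $c_0(g)+c_1(g')$ is at most $D-w+1$. □

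The last four rows of Table 1 now follow from Theorem 9. Majority is covered by Theorem 11. Functions with fewer than $D$ arguments have exponent at most $D$ by Proposition 2. By Theorem 10, the $D$-input parities have exponent $D+1/2$, every other function has exponent at most $D+1/3$, and $x_1\wedge(x_2\oplus\dots\oplus x_D)$ attains $D+1/3$.

For AND/OR and unate rules we can also remove the logarithmic factors. We use the following theorem of Kollár, Rónyai and Szabó [13]. Let $\mathrm N$ be the norm from $\mathrm{GF}(q^s)$ to $\mathrm{GF}(q)$. For distinct $a_1,\dots,a_s\in\mathrm{GF}(q^s)$, the equations $\mathrm N(x+a_i)=1$ have at most $s!$ common solutions $x$.

**Theorem 13.** *Let $D\ge2$ and $C\ge D+1$ be constants. Then $\Theta(n^{D+1/(D+1)})$ experiments of cost at most $C$ are necessary and sufficient to identify a network with unate rules of indegree at most $D$. The upper bound is deterministic. The lower bound holds for randomized strategies, even if every rule is an AND of $D$ activators.*

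**Proof.** For the lower bound, take a two-layer network of AND rules. Choose a power of two $q$ with $q^{D+1}=\Theta(n)$, small enough that $q^{D+1}$ sources and $q^{D+1}$ targets can each be labelled by $\mathrm{GF}(q^{D+1})$. For a labelled target $x$, let $\mathcal H_x$ consist of the conjunctions of $D$ sources from $\{a:\mathrm N(x+a)=1\}$. This set has $(q^{D+1}-1)/(q-1)\ge q^D$ members.

An assignment to at most $C$ sources has positive gain at $x$ only if it assigns $D+1$ members of this set. By the quoted theorem, this happens for $O(1)$ targets. Each gain is $O(q^{-D^2})$, because only $O(1)$ conjunctions are forced to 1. Proposition 5 gives the bound $\Omega(q^{D+1+D^2})=\Omega(n^{D+1/(D+1)})$.

For the upper bound, divide the rules into conjunctions of exactly $D$ literals, disjunctions of exactly $D$ literals, and the rest. We reduce each part to at most one candidate per gene, without deleting a true rule. At most $2n$ separating experiments then finish the identification.

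If a level set of a nonconstant unate function is independent, it is a single point. So the third part has exponent at most $D$, by Theorem 10(a) and Proposition 2. Proposition 8 handles it with $\tilde O(n^D)$ experiments. The first two parts are dual, and we treat conjunctions.

Put $d=\lceil n^{1/(D+1)}\rceil$. Regard a conjunction as a set $A$ of literals, and give it a list of $d$ independent uniform literals. For each listed literal not in $A$, perform the experiment that makes $A$ true and that literal false. This takes $O(n^Dd)$ experiments of cost at most $D+1$.

Let $\Lambda$ be the set of literals occurring in the conjunctions that survive for a gene $v$. The list of a survivor $A$ avoids $\Lambda\setminus A$. Otherwise an experiment not assigning $v$ would have separated two survivors.

For a fixed set $\Lambda$ of $s\ge D$ literals, count the conjunctions $A\subseteq\Lambda$ whose lists avoid $\Lambda\setminus A$. This count is a sum of independent indicators with mean at most
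$$s^D\exp\bigl(-d(s-D)/(2n)\bigr)=O\bigl((n/d)^D\bigr).$$
Since $D\ge2$, the quantity $(n/d)^D$ grows faster than $n$. By the Chernoff bound and a union bound over the $4^n$ sets $\Lambda$, there are lists for which every such count is $O((n/d)^D)$. Fix these lists in advance.

Each gene then has $O((n/d)^D)$ survivors. Separate them two at a time, deleting at least one per experiment. The total number of experiments is $O(n^Dd+n(n/d)^D)=O(n^{D+1/(D+1)})$. □

## 5. Concluding remarks

We have determined how the number of bounded cost experiments depends on the class of regulation rules. The indegree alone predicts it poorly: for rules with $D$ inputs, the exponent is $D/2+1$ for majority and takes each of the values $D+1/2,\,D+1/3,\dots,D+1/(D+1)$ for other rules. The greedy strategy attains these exponents without computing them.

The lower bounds use the convention of [1] that a non-invariant gene may be observed in either state. The upper bounds use only (∗), so they remain valid under any more restrictive model of observation.

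Two questions remain. First, (1) is a supremum over entropy vectors, and we have not given an algorithm that evaluates it for every function. We do not know whether $e_C(f)$ is always rational. Second, we do not know whether the logarithmic factors in Theorem 9 can be removed for every class, as they were in Theorem 13.
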